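\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\hQ}{\widehat{Q}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{On the Convergence of Cumulative Proportional Reinforcement\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulative proportional reinforcement picks each action with probability proportional to the total reward credited to it so far. It is the Roth--Erev rule of game theory and the basic agent of projective simulation. Its convergence to an optimal policy has been known only when states cannot recur within an episode, or after the rule is modified. We analyze the unmodified rule, run online along a single trajectory, in any finite discounted or terminating Markov decision process (MDP) with nonnegative rewards. With accumulating traces, the policy almost surely becomes optimal at every state visited infinitely often, and hence everywhere in a communicating MDP. The rate is exact: after $N$ visits to a state $s$ of positive value, action $a$ has probability asymptotic to a positive random multiple of $N^{Q^*(s,a)/V^*(s)-1}$. With replacing traces, the usual choice in projective simulation, the rule succeeds when optimal play never revisits a state, but it can fail even with one state and two actions.
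\end{abstract}

\section{Introduction}

Cumulative proportional reinforcement (CPR) is a learning rule that keeps one weight for each state-action pair. The agent samples actions in proportion to their weights, and it adds every reward to the weights of the pairs it used recently. An eligibility trace decides how much each pair receives. There is no step size, no estimate of a value function, and no exploration schedule.

The rule has been adopted in several fields. Michie's matchbox machine MENACE rewarded its moves in this way, although it also punished losses \citep{michie}. In economics, CPR is the basic model of \citet{rotherev} for learning in games. In machine learning, it is the two-layer \emph{projective simulation} agent with the linear policy and no damping \citep{briegel,mautner}, where the trace is called \emph{glow}. Projective simulation has been applied to navigation \citep{navigation} and to the design of quantum experiments \citep{experiments}, and it underlies a proposal for quantum speedups in reinforcement learning \citep{paparo}.

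The theory of CPR covers much less than these applications require. For a single repeated decision, the rule learns the best action \citep{ltw,beggs}. For finite game trees with perfect information, backward induction gives convergence to subgame perfect play, under conditions on ties \citep{lw,pakxu}. Backward induction is unavailable in an MDP with cycles, where the value of an action depends on the very weights that it helps to update. To our knowledge, it has remained open whether CPR learns an optimal policy in such an MDP.

We answer this question for both standard eligibility traces \citep{singhsutton}. With \emph{accumulating} traces the answer is yes (Theorem~\ref{thm:limit}). The result allows cycles, ties, and sparse rewards, and it needs no mixing assumption or exploring starts. We also find the exact decay of every action probability (Theorem~\ref{thm:rate}) and, when optimal play has one recurrent class, the exact order of the regret (Corollary~\ref{cor:regret}). With \emph{replacing} traces the answer is no in general. We give a condition for success and a condition for failure, both in terms of returns to a state under optimal play (Theorem~\ref{thm:replacing}), and we compute a suboptimal limit in closed form (Theorem~\ref{thm:example}).

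The closest result for MDPs is due to \citet{boyajian}. They prove convergence in episodic MDPs for a modified projective simulation agent, which normalizes its weights by visit counts and follows a policy that is made greedy in the limit. A second related line concerns the noise-free update $\pi\leftarrow\pi Q_\pi/V_\pi$, applied at all states at once with exact values. \citet{strupl} and \citet{brunsun} prove that this update converges to an optimal policy. We use the two steps of the proof in \citet{brunsun}: values improve monotonically, and a product formula for the policy forces their limit to satisfy the Bellman optimality equation. Neither step holds exactly for CPR, and most of our work goes into showing that both hold up to a convergent series. Appendix~\ref{app:compare} gives a fuller comparison.

\section{Problem Description}

Let $\cS$ and $\cA$ be finite sets of states and actions. Playing the pair $x=(s,a)$ produces a reward and a successor, drawn jointly from a law that depends only on $x$. Rewards take finitely many values in $[0,1]$ and have mean $R(s,a)$. The successor is $s'\in\cS$ with probability $P(s'\mid s,a)$. With the remaining probability the episode ends, and a new one starts from a fixed distribution. We write $\overline P$ for the transition kernel that includes these restarts. Continuing tasks, in which the episode never ends, are allowed. The MDP is \emph{communicating} if every state can be reached from every other under $\overline P$ by some choice of actions.

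Fix a discount factor $\beta\in(0,1]$. The values of a stationary policy $\pi$ satisfy
\[
V_\pi(s)=\sum_{a}\pi(a\mid s)Q_\pi(s,a),\qquad Q_\pi(s,a)=R(s,a)+\beta\sum_{s'}P(s'\mid s,a)V_\pi(s').
\]
The following assumption is in force throughout.

\begin{assumption}\label{as:model}
Either $\beta<1$, or the episode ends almost surely from every state under every stationary policy.
\end{assumption}

We use its standard consequences \citep[Ch.~2]{bt}. In the second case, the remaining length of an episode has a geometric tail, uniformly over all history-dependent ways of choosing actions. In both cases, the optimal values $V^*$ and $Q^*$ are the unique solution of the Bellman optimality equation, and no history-dependent policy exceeds them. The matrix $D_\pi:=(I-\beta P_\pi)^{-1}$ exists and is nonnegative for every $\pi$. Hence $D_\pi$, $V_\pi$, and $Q_\pi$ are rational functions without poles on the compact set of policies, so they are bounded and Lipschitz. Finally,
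\begin{equation}\label{eq:pdl}
V^*(y)-V_\pi(y)=\sum_{s}D_\pi(y,s)\sum_a\pi(a\mid s)\bigl(V^*(s)-Q^*(s,a)\bigr)\qquad\forall y\in\cS.
\end{equation}
An action $a$ is \emph{optimal} at $s$ if $Q^*(s,a)=V^*(s)$. Let $\cS_+:=\{s:V^*(s)>0\}$, and define
\[
\rho(s,a):=Q^*(s,a)/V^*(s)\in[0,1]\qquad\forall s\in\cS_+.
\]
Outside $\cS_+$, every action is optimal and the rest of the episode yields no reward.

\subsection{The Cumulative Reinforcement Update}

The agent starts from arbitrary weights $h_0(s,a)>0$. At time $t$, it is in state $s_t$ and draws $a_t$ from
\[
\pi_t(a\mid s):=\frac{h_t(s,a)}{H_t(s)},\qquad H_t(s):=\sum_a h_t(s,a).
\]
Write $x_t:=(s_t,a_t)$, and let $r_t$ be the reward. Set $\beta_t:=0$ if the episode ends at this step, and $\beta_t:=\beta$ otherwise. The trace starts at zero and follows one of two rules:
\begin{align*}
\text{accumulating:}\quad g_t(x)&=\beta_{t-1}g_{t-1}(x)+\ind{x_t=x},\\
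\text{replacing:}\quad g_t(x)&=\max\bigl\{\beta_{t-1}g_{t-1}(x),\ \ind{x_t=x}\bigr\}.
\end{align*}
After every step, the weights are updated by
\begin{equation}\label{eq:update}
h_{t+1}(x)=h_t(x)+r_t\,g_t(x)\qquad\forall x\in\cS\times\cA.
\end{equation}
The glow parameter of projective simulation is $1-\beta$. An agent that keeps its trace between episodes is covered, for $\beta<1$, by treating restarts as ordinary transitions.

We abbreviate $V_t:=V_{\pi_t}$, $Q_t:=Q_{\pi_t}$, and $D_t:=D_{\pi_t}$. Let $N_t(s)$ and $N_t(s,a)$ count the visits to $s$ and the uses of $(s,a)$ before time $t$. Let $\cS_\infty$ be the random set of states visited infinitely often. The $\sigma$-field $\cF_t$ contains the history up to and including $s_t$, but not $a_t$. We write $\Delta X_t:=X_{t+1}-X_t$. The letter $C$ denotes finite deterministic constants, which may depend on the MDP and on $h_0$. ``Converges'' always refers to a finite limit.

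We use two facts from martingale theory \citep[Ch.~4]{durrett}, valid for any filtration.
\begin{itemize}
\item \emph{Conditional Borel--Cantelli lemma.} Let $E_t\in\cF_{t+1}$. Almost surely on the event $\sum_t\mathbb P(E_t\mid\cF_t)=\infty$, we have $\sum_{u<t}\mathbf 1_{E_u}\sim\sum_{u<t}\mathbb P(E_u\mid\cF_u)$.
\item \emph{Conditional dominated convergence.} If $X_t\to0$ almost surely and $\E\sup_t|X_t|<\infty$, then $\E[X_t\mid\cF_t]\to0$ almost surely.
\end{itemize}

\subsection{Credit and Exploration}

It is useful to attribute each increment of a weight to the action that earned it. For $t\le u$, let $\Gamma_{t,u}:=\beta_t\cdots\beta_{u-1}$, with $\Gamma_{t,t}=1$. By Assumption~\ref{as:model}, there is some $\theta<1$ such that
\begin{equation}\label{eq:tail}
\E[\Gamma_{t,t+k}\mid\cF_t,a_t]\le C\theta^k.
\end{equation}
For accumulating traces, set $c_{t,u}:=\Gamma_{t,u}$. For replacing traces, set $c_{t,u}:=\Gamma_{t,u}\ind{x_v\ne x_t\text{ for }t<v\le u}$. In both cases, $g_u(x)=\sum_{t\le u}\ind{x_t=x}c_{t,u}$. The \emph{credit} earned at time $t$, and its conditional mean, are
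\[
Y_t:=\sum_{u\ge t}c_{t,u}r_u,\qquad \hQ_t(a):=\E[Y_t\mid\cF_t,\ a_t=a].
\]
The credit is at most the discounted return, so $0\le\hQ_t(a)\le Q^*(s_t,a)$. The credit earned before time $t$ but not yet paid is
\[
B_t(x):=\sum_{v<t}\ind{x_v=x}\sum_{u\ge t}c_{v,u}r_u.
\]
With this notation, \eqref{eq:update} gives
\begin{equation}\label{eq:account}
h_t(x)+B_t(x)=h_0(x)+\sum_{v<t}\ind{x_v=x}Y_v.
\end{equation}

All error terms below are controlled by one quantity:
\[
\psi_u:=\sum_{t\le u}\frac{c_{t,u}}{h_t(x_t)}\ \ge\ \sum_x\frac{g_u(x)}{h_u(x)}.
\]
The inequality holds because weights never decrease. In particular, let $h$ lie between $h_t$ and $h_{t+1}$ componentwise, and let $\pi_h$ be the policy that it defines. Then
\begin{equation}\label{eq:step}
\|\pi_h-\pi_t\|_1\le2\sum_s\frac{\Delta H_t(s)}{H_t(s)}\le2\sum_x\frac{\Delta h_t(x)}{h_t(x)}\le2r_t\psi_t.
\end{equation}
Lemma~\ref{lem:moments} shows that these steps are square summable. It assumes nothing about how often a state is visited or rewarded. Appendix~\ref{app:proofs} contains the proofs of the lemmas.

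\begin{lemma}\label{lem:moments}
With either trace, the following hold for every pair $x$ and state $s$.
\begin{enumerate}
\item[(a)] $\E\sum_t r_t(\psi_t^2+\psi_t^3)<\infty$.
\item[(b)] $B_t(x)/h_t(x)\to0$ almost surely, and $\E\sup_t(B_t(x)/h_t(x))^2<\infty$.
\item[(c)] $\sup_t H_t(s)/(1+N_t(s))<\infty$ almost surely.
\end{enumerate}
\end{lemma}

Each state learns on its own clock, which we define by
\[
\alpha_t(s):=\frac{\ind{s_t=s}}{H_t(s)},\qquad\tau_t(s):=\sum_{u<t}\alpha_u(s).
\]

\begin{lemma}\label{lem:explore}
With either trace, the following hold almost surely for every $s\in\cS_\infty$ and $a\in\cA$: $\tau_t(s)\to\infty$, $N_t(s,a)\to\infty$, and every $s'$ with $\overline P(s'\mid s,a)>0$ belongs to $\cS_\infty$.
\end{lemma}

The policy changes while a credit is being collected, so $\hQ_t(a)$ differs from $Q_t(s_t,a)$. For accumulating traces, the difference is summable at the scale that we need.

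\begin{lemma}\label{lem:bias}
With accumulating traces, $\displaystyle\E\sum_t\frac{|\hQ_t(a_t)-Q_t(x_t)|}{h_t(x_t)}<\infty$.
\end{lemma}

\section{Limiting Behavior with Accumulating Traces}

This section proves that CPR with accumulating traces learns an optimal policy. The first step is to show that, in suitably weighted sums, the delayed and random increments of a weight can be replaced by expected credits.

\begin{proposition}\label{prop:transfer}
Fix $x=(s,a)$. Let $\phi_t$ be $\cF_t$-measurable, with $|\phi_t|\le C/h_t(x)$ and $\sum_tg_t(x)|\Delta\phi_t|<\infty$ almost surely. With either trace, the series
\[
\sum_t\phi_t\Bigl(\Delta h_t(x)-\ind{s_t=s}\,\pi_t(a\mid s)\,\hQ_t(a)\Bigr)
\]
converges almost surely. With accumulating traces, the same holds with $Q_t(s,a)$ in place of $\hQ_t(a)$.
\end{proposition}

\begin{proof}
We drop the argument $x$. Let $m_t:=\ind{s_t=s}\pi_t(a\mid s)\hQ_t(a)\ge0$ and $p_t:=\E[B_t\mid\cF_t]$, so that $p_0=0$. By \eqref{eq:account}, $\E[\Delta h_t+\Delta p_t\mid\cF_t]=m_t$. Thus
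\[
\xi_t:=\Delta h_t+\Delta p_t-m_t
\]
is a martingale difference. We have $B_t\le\beta_{t-1}g_{t-1}\sum_{u\ge t}\Gamma_{t,u}$, so \eqref{eq:tail} gives $p_t\le C\beta_{t-1}g_{t-1}$. For both traces $\beta_{t-1}g_{t-1}\le g_t$, and therefore
\begin{equation}\label{eq:pbound}
p_t\le Cg_t\qquad\text{and}\qquad p_{t+1}\le Cg_t.
\end{equation}
Lemma~\ref{lem:moments}(b) gives $\sup_t\E(p_t/h_t)^2<\infty$ by Jensen's inequality, and $p_t/h_t\to0$ by conditional dominated convergence.

We next bound the variance of the martingale. Write $(\Delta p_t)^2=(p_{t+1}^2-p_t^2)-2p_t\Delta p_t$. For the first term, summation by parts and \eqref{eq:pbound} give
\[
\sum_{t<T}\frac{p_{t+1}^2-p_t^2}{h_t^2}
=\frac{p_T^2}{h_T^2}+\sum_{t<T}p_{t+1}^2\Bigl(\frac1{h_t^2}-\frac1{h_{t+1}^2}\Bigr)
\le\frac{p_T^2}{h_T^2}+C\sum_{t<T}r_t\psi_t^3,
\]
where we used $h_t^{-2}-h_{t+1}^{-2}\le2r_tg_t/h_t^3$. For the second term, $m_t\ge0$ implies $\E[-\Delta p_t\mid\cF_t]\le\E[\Delta h_t\mid\cF_t]$. Hence
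\[
\E\,\frac{-2p_t\Delta p_t}{h_t^2}\le\E\,\frac{2p_t\,r_tg_t}{h_t^2}\le C\,\E\,r_t\psi_t^2.
\]
Also $(\Delta h_t/h_t)^2\le r_t\psi_t^2$. By Lemma~\ref{lem:moments}(a),
\[
\E\sum_t\frac{\xi_t^2}{h_t^2}\le\E\sum_t\frac{(\Delta h_t+\Delta p_t)^2}{h_t^2}<\infty.
\]
So the martingale $\sum_{t<T}\phi_t\xi_t$ is bounded in $L^2$ and converges almost surely. A second summation by parts yields
\[
\sum_{t<T}\phi_t(\Delta h_t-m_t)=\sum_{t<T}\phi_t\xi_t-\phi_Tp_T+\sum_{t<T}p_{t+1}\Delta\phi_t.
\]
The middle term tends to zero. The last sum converges absolutely, by \eqref{eq:pbound} and the hypothesis on $\phi_t$. This proves the first claim.

For the second claim, Lemma~\ref{lem:bias} gives
\[
\E\sum_t|\phi_t|\ind{s_t=s}\pi_t(a\mid s)\,|\hQ_t(a)-Q_t(s,a)|
\le C\,\E\sum_t\ind{x_t=x}\frac{|\hQ_t(a_t)-Q_t(x_t)|}{h_t(x_t)}<\infty.\qedhere
\]
\end{proof}

We apply Proposition~\ref{prop:transfer} twice. The first application gives a product formula for the weights, in logarithmic form.

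\begin{proposition}\label{prop:product}
Fix a pair $(s,a)$. With either trace,
\begin{equation}\label{eq:product}
\log h_t(s,a)-\sum_{u<t}\alpha_u(s)\hQ_u(a)
\end{equation}
converges almost surely. With accumulating traces, so do
\begin{equation}\label{eq:productQ}
\log h_t(s,a)-\sum_{u<t}\alpha_u(s)Q_u(s,a)\qquad\text{and}\qquad\log H_t(s)-\sum_{u<t}\alpha_u(s)V_u(s).
\end{equation}
\end{proposition}

\begin{proof}
Take $\phi_t=1/h_t(s,a)$ or $\phi_t=1/H_t(s)$. In both cases, \eqref{eq:step} gives $g_t(s,a)|\Delta\phi_t|\le r_t\psi_t^2$, which is summable by Lemma~\ref{lem:moments}(a). So Proposition~\ref{prop:transfer} applies. Since $|\log(1+y)-y|\le y^2$ for $y\ge0$, we also have
\[
\Bigl|\Delta\log h_t(s,a)-\frac{\Delta h_t(s,a)}{h_t(s,a)}\Bigr|\le r_t\psi_t^2,\qquad
\Bigl|\Delta\log H_t(s)-\frac{\Delta H_t(s)}{H_t(s)}\Bigr|\le r_t\psi_t^2.
\]
The first choice of $\phi_t$ gives the claims about $h_t$, because $\pi_t(a\mid s)/h_t(s,a)=1/H_t(s)$. The second choice, summed over $a$, gives the claim about $H_t$.
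\end{proof}

The second application shows that the values increase, up to a convergent perturbation.

\begin{proposition}\label{prop:monotone}
With accumulating traces, $V_t(y)$ converges almost surely for every $y\in\cS$.
\end{proposition}

\begin{proof}
Let $F(h):=V_{\pi_h}(y)$. Differentiating the Bellman equations gives
\[
\partial_xF(h)=\frac{D_{\pi_h}(y,s)\bigl(Q_{\pi_h}(s,a)-V_{\pi_h}(s)\bigr)}{\sum_bh(s,b)}\qquad\text{for }x=(s,a).
\]
The numerator is a bounded Lipschitz function of $\pi_h$. So $\phi_t(x):=\partial_xF(h_t)$ satisfies $|\phi_t(x)|\le C/h_t(x)$. For $h$ between $h_t$ and $h_{t+1}$, \eqref{eq:step} gives $|\partial_xF(h)-\phi_t(x)|\le Cr_t\psi_t/H_t(s)$. Therefore
\begin{equation}\label{eq:gradvar}
\sum_xg_t(x)\,|\partial_xF(h)-\phi_t(x)|\le Cr_t\psi_t^2.
\end{equation}
Taking $h=h_{t+1}$ shows that Proposition~\ref{prop:transfer} applies to each $\phi_t(x)$. By the mean value theorem, \eqref{eq:gradvar} also gives
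\[
\Bigl|\Delta V_t(y)-\sum_x\phi_t(x)\Delta h_t(x)\Bigr|\le Cr_t\psi_t^2.
\]
Now sum the conclusion of Proposition~\ref{prop:transfer} over $x$. Since
\[
\sum_a\pi_t(a\mid s)Q_t(s,a)\bigl(Q_t(s,a)-V_t(s)\bigr)=\Var_{a\sim\pi_t(\cdot\mid s)}Q_t(s,a),
\]
we find that
\[
V_T(y)-\sum_{t<T}\frac{D_t(y,s_t)}{H_t(s_t)}\Var_{a\sim\pi_t(\cdot\mid s_t)}Q_t(s_t,a)
\]
converges almost surely. The sum is nondecreasing in $T$, and it is bounded because $V_T(y)$ is bounded. Hence the sum converges, and so does $V_T(y)$.
\end{proof}

Theorem~\ref{thm:limit} combines the last two propositions to identify the limit.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{as:model} hold, and run CPR with accumulating traces from any positive weights. Almost surely,
\[
\lim_{t\to\infty}V_t(s)=V^*(s)\qquad\forall s\in\cS_\infty.
\]
If the MDP is communicating, then $\cS_\infty=\cS$ almost surely.
\end{theorem}

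\begin{proof}
By Proposition~\ref{prop:monotone}, $V_t$ has a limit $\overline V$. Then $Q_t$ has the limit $\overline Q=R+\beta P\overline V$. Let $s\in\cS_\infty$. Since $\tau_t(s)\to\infty$, \eqref{eq:productQ} gives
\begin{equation}\label{eq:growth}
\frac{\log h_t(s,a)}{\tau_t(s)}\to\overline Q(s,a),\qquad\frac{\log H_t(s)}{\tau_t(s)}\to\overline V(s).
\end{equation}
As $h_t(s,a)\le H_t(s)$, we obtain $\max_a\overline Q(s,a)\le\overline V(s)$. The reverse inequality holds because $V_t(s)$ is an average of the numbers $Q_t(s,a)$. So $\overline V$ satisfies the Bellman optimality equation on $\cS_\infty$.

By Lemma~\ref{lem:explore}, no action leads out of $\cS_\infty$. The restriction of the MDP to $\cS_\infty$ thus satisfies Assumption~\ref{as:model} and has optimal value $V^*$. Uniqueness gives $\overline V=V^*$ on $\cS_\infty$. In a communicating MDP, the only nonempty set that no action leaves is $\cS$.
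\end{proof}

The restriction to $\cS_\infty$ cannot be removed, since a single trajectory may leave some states for good.

\section{Convergence Rate with Accumulating Traces}

We now determine how fast suboptimal actions are abandoned. Equation~\eqref{eq:growth} already gives the exponent. To remove the $o(1)$ from that exponent, we show that every state which affects the values at $s$ is visited polynomially often relative to $s$.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:model} hold, and use accumulating traces. Almost surely, for every $s\in\cS_\infty\cap\cS_+$ and $a\in\cA$, there is a random $Z(s,a)\in(0,\infty)$ such that
\[
H_t(s)\sim V^*(s)N_t(s)\qquad\text{and}\qquad\pi_t(a\mid s)\sim Z(s,a)\,N_t(s)^{\rho(s,a)-1}.
\]
In particular, $\pi_t(\cdot\mid s)$ converges, and the support of its limit is exactly the set of optimal actions.
\end{theorem}

\begin{proof}
Let $t_0<t_1<\cdots$ be the times of the visits to $s$. By \eqref{eq:productQ}, there is a random constant $c$ such that
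\[
H_{t_k}(s)\sim E_k:=\exp\Bigl(c+\sum_{j<k}\frac{V_{t_j}(s)}{H_{t_j}(s)}\Bigr).
\]
By \eqref{eq:growth} and Theorem~\ref{thm:limit}, $H_t(s)\to\infty$. Hence
\[
E_{k+1}-E_k=E_k\bigl(e^{V_{t_k}(s)/H_{t_k}(s)}-1\bigr)\to V^*(s),
\]
so $H_{t_k}(s)\sim V^*(s)k$. The first claim follows because $H_t(s)$ is monotone between visits.

Combining the first claim with \eqref{eq:growth} gives
\begin{equation}\label{eq:rough}
\pi_t(a\mid s)=N_t(s)^{\rho(s,a)-1+o(1)}.
\end{equation}
By the conditional Borel--Cantelli lemma,
\begin{equation}\label{eq:counts}
N_t(s,a)\sim\sum_{u<t}\ind{s_u=s}\pi_u(a\mid s).
\end{equation}
Suppose that $P(s'\mid s,a)>0$ for some $s'\in\cS_+$. Then $\rho(s,a)>0$, so $N_t(s,a)=N_t(s)^{\rho(s,a)+o(1)}$. A positive limiting fraction of the uses of $(s,a)$ lead to $s'$. Therefore $N_t(s')\ge N_t(s)^{\rho(s,a)/2}$ for all large $t$.

Let $\mathcal U$ consist of $s$ and the states of $\cS_+$ that can be reached from $s$ under $P$. Every state on a path from $s$ to a state of $\mathcal U$ lies in $\cS_\infty\cap\cS_+$. We may therefore iterate the last bound along such paths and apply \eqref{eq:rough} at their endpoints. This gives $\delta>0$ such that, for large $t$, every suboptimal action at every state of $\mathcal U$ has probability at most $N_t(s)^{-\delta}$.

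Now apply \eqref{eq:pdl} with $y$ equal to $s$ or to a successor of $s$. Only states of $\mathcal U$ contribute, so $V^*(s)-V_t(s)$ and $Q^*(s,a)-Q_t(s,a)$ are $O(N_t(s)^{-\delta})$. At time $t_k$ we have $\alpha_{t_k}(s)=O(1/k)$, and $\sum_kk^{-1-\delta}<\infty$. Thus we may replace $Q_u$ and $V_u$ by $Q^*$ and $V^*$ in \eqref{eq:productQ}. Both
\[
\log h_t(s,a)-Q^*(s,a)\tau_t(s)\qquad\text{and}\qquad\log H_t(s)-V^*(s)\tau_t(s)
\]
converge. Eliminating $\tau_t(s)$ shows that $h_t(s,a)/H_t(s)^{\rho(s,a)}$ has a positive finite limit, which proves the second claim.
\end{proof}

Define the regret as the total loss from suboptimal actions,
\[
\mathrm{Reg}_t:=\sum_{u<t}\bigl(V^*(s_u)-Q^*(s_u,a_u)\bigr).
\]
By Theorem~\ref{thm:rate} and \eqref{eq:counts}, in every MDP it is almost surely $O(t^\lambda)$ for some $\lambda<1$. Corollary~\ref{cor:regret}, proved in Appendix~\ref{app:proofs}, gives the exact order when optimal play has one recurrent class.

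\begin{corollary}\label{cor:regret}
Use accumulating traces in a communicating MDP. Suppose that the chain obtained from $\overline P$ by choosing optimal actions uniformly has a single recurrent class $\cO$, and that some state of $\cO$ has a suboptimal action. Let
\[
\lambda:=\max\{\rho(s,a):s\in\cO,\ a\text{ is suboptimal at }s\}.
\]
If $\lambda>0$, then $\mathrm{Reg}_t/t^\lambda$ has a positive finite limit almost surely. If $\lambda=0$, the same is true of $\mathrm{Reg}_t/\log t$.
\end{corollary}

The exponent involves only the states that optimal play keeps visiting. Near-ties elsewhere do not change the order of the regret.

\section{Limiting Behavior with Replacing Traces}

A replacing trace stops crediting an action when the same pair is used again. Frequently used pairs therefore lose part of their return, while rarely used pairs keep almost all of it. This section shows when the distortion matters.

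Define the \emph{optimal transition graph} on $\cS_+$ by drawing an edge $s\to s'$ if $P(s'\mid s,a)>0$ for some action $a$ that is optimal at $s$. A self-loop counts as a cycle. If every state of $\cS_+$ has a unique optimal action, let $\kappa(s):=\E[\beta^T\ind{T<\infty}]$ for $s\in\cS_+$. Here $T$ is the first time at which optimal play from $s$ returns to $s$ within the episode.

\begin{theorem}\label{thm:replacing}
Let Assumption~\ref{as:model} hold, and use replacing traces.
\begin{enumerate}
\item[(a)] If the optimal transition graph is acyclic, then almost surely $V_t\to V^*$ on $\cS_\infty$.
\item[(b)] Suppose that the MDP is communicating and that every state of $\cS_+$ has a unique optimal action. If $\rho(s,a)>1-\kappa(s)$ for some suboptimal pair $(s,a)$, then the event $V_t\to V^*$ has probability zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_t(s)$ be the probability that $\pi_t$ gives to the suboptimal actions at $s$. Replacing traces are at most one, so each weight grows by at most one per step. Hence
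\begin{equation}\label{eq:slow}
e_{t+j}(s)\le e_t(s)+j|\cA|/H_t(s).
\end{equation}

(a) We show that $H_t(s)\to\infty$ and $e_t(s)\to0$ for every $s\in\cS_\infty\cap\cS_+$. The claim then follows from \eqref{eq:pdl} and Lemma~\ref{lem:explore}. The descendants of $s$ in the graph also lie in $\cS_\infty$, so by induction we may assume both limits for them.

Let $a$ be optimal at $s$, and condition on $\cF_t$ and on $x_t=(s,a)$. Let $\sigma$ be the first time $u>t$ at which the episode has ended, or $s_u\notin\cS_+$, or $a_u$ is suboptimal. By acyclicity, $\sigma\le t+|\cS|$, and $s$ is not revisited before $\sigma$. Thus $Y_t\ge\sum_{t\le u<\sigma}\Gamma_{t,u}r_u$. All actions before $\sigma$ are optimal, so the Bellman equation and optional stopping give
\[
V^*(s)=\E\Bigl[\sum_{t\le u<\sigma}\Gamma_{t,u}r_u+\Gamma_{t,\sigma}V^*(s_\sigma)\ \Big|\ \cF_t,\ a_t=a\Bigr].
\]
The last term vanishes unless a suboptimal action is taken at a descendant of $s$ within $|\cS|$ steps. By \eqref{eq:slow} and the induction hypothesis, the conditional probability of this tends to zero. So $\hQ_t(a)\to V^*(s)$ along the visits to $s$, and \eqref{eq:product} gives
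\[
\log h_t(s,a)=(V^*(s)+o(1))\tau_t(s).
\]
For a suboptimal $a'$, the bound $\hQ_t(a')\le Q^*(s,a')$ gives $\log h_t(s,a')\le Q^*(s,a')\tau_t(s)+O(1)$. Since $\tau_t(s)\to\infty$, this completes the induction.

(b) Here $\cS_\infty=\cS$. Consider a sample path on which $V_t\to V^*$ and \eqref{eq:product} converges for all pairs. By \eqref{eq:pdl}, $e_t(s')\to0$ for every $s'\in\cS_+$. Each such state has a suboptimal action, whose weight never decreases, so $H_t(s')\to\infty$. By \eqref{eq:slow}, for each fixed $k$, the conditional probability of a suboptimal action at times $t+1,\dots,t+k$ tends to zero. By \eqref{eq:tail}, the part of $Y_t$ collected after $k$ steps has conditional mean at most $C\theta^k$.

It follows that, along the visits to $s$, each $\hQ_t(a')$ tends to the expected credit of $a'$ followed by optimal play. For the suboptimal action $a$, this is $Q^*(s,a)$, because optimal play never repeats $(s,a)$. For the optimal action $a^*$, it is the discounted reward collected before the first return to $s$, which has mean $(1-\kappa(s))V^*(s)$. The first number is larger by hypothesis. Now \eqref{eq:product} gives $h_t(s,a)/h_t(s,a^*)\to\infty$, contradicting $e_t(s)\to0$.
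\end{proof}

Part (a) covers every deterministic maze in which $\beta<1$ and reward is paid only on the final step, since $V^*$ then increases strictly along each edge of the graph. The acyclicity condition is the feed-forward condition that \citet{wang} use for Monte Carlo control. The next result shows that the failure in part (b) can be substantial.

\begin{theorem}\label{thm:example}
Consider one state and two actions $a\in\{0,1\}$, with reward $a$. Each step ends the episode with probability $q$, independently of the action. Suppose that $b:=\beta(1-q)\in(1/2,1)$. With replacing traces and any positive initial weights, almost surely
\[
\lim_{t\to\infty}\pi_t(1)=\lim_{t\to\infty}\frac{V_t}{V^*}=\frac1{2b}.
\]
\end{theorem}

\begin{proof}
Write $y_t:=\pi_t(1)$, and note that $V_t/V^*=y_t$. After action $1$, the next nonzero reward comes only when that action is used again. So $\hQ_t(1)=1$, and \eqref{eq:product} gives $H_t\to\infty$. After action $0$, the credit is
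\[
Y_t=\sum_{k\ge1}\Gamma_{t,t+k}\ind{a_{t+1}=\dots=a_{t+k}=1}.
\]
Since $|y_{t+j}-y_t|\le2j/H_t$, the conditional mean of the $k$-th term is within $2k^2b^k/H_t$ of $(by_t)^k$. Hence $\hQ_t(0)=by_t/(1-by_t)+o(1)$. By \eqref{eq:product}, the log-odds $\ell_t:=\log(y_t/(1-y_t))$ satisfy
\[
\ell_t=\sum_{u<t}\frac{f(y_u)+o(1)}{H_u}+\zeta_t,\qquad f(y):=\frac{1-2by}{1-by},
\]
where $\zeta_t$ converges. In particular, $\Delta\ell_t\to0$.

Let $\ell^*$ be the log-odds of $1/(2b)$, and fix $\varepsilon>0$. There is some $\delta>0$ such that, for large $u$, the summand is at most $-\delta/H_u$ whenever $\ell_u>\ell^*+\varepsilon$. Since $\sum_u1/H_u=\infty$, the sequence cannot stay above $\ell^*+\varepsilon$. A late excursion above this level starts within $o(1)$ of it, and it can rise only through the oscillation of $\zeta_t$, which is also $o(1)$. Thus $\limsup_t\ell_t\le\ell^*+\varepsilon$. The lower bound is symmetric.
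\end{proof}

As $b\to1$, the limiting policy does no better than a fair coin. With accumulating traces, the same agent becomes optimal by Theorem~\ref{thm:limit}.

\section{Discussion and Conclusion}

Whether CPR solves a general MDP depends on the trace. With accumulating traces it does, and Theorem~\ref{thm:rate} gives the rate in terms of the ratios $Q^*/V^*$. With replacing traces it does when optimal play is acyclic, and it fails when optimal play returns to a state too readily relative to the action gap there. For projective simulation, adding one to the glow of a used edge, instead of resetting it to one, is enough to obtain a general guarantee.

Convergence theorems for on-policy value methods, such as the one for SARSA \citep{sarsa}, assume a policy that is greedy in the limit with infinite exploration. For CPR with accumulating traces, both properties are conclusions. The price is speed: the regret exponent $\lambda$ approaches one as the relative action gap closes.

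Several questions remain. Our results are asymptotic, and we give no tail bounds for the constants $Z(s,a)$. The two conditions of Theorem~\ref{thm:replacing} do not cover all MDPs. We do not treat damping or negative reinforcement. Finally, Proposition~\ref{prop:monotone} uses the fact that all states pursue the same objective, so self-play in zero-sum games with cycles would need a different argument.

\appendix

\section{Comparison to Earlier Convergence Results}\label{app:compare}

The agent of \citet{boyajian} normalizes each weight so that it estimates an action value. Its policy must be greedy in the limit with infinite exploration, which is arranged by a softmax with a schedule. A contraction theorem from stochastic approximation then shows that the estimates converge to $Q^*$ in episodic MDPs. This argument does not apply to~\eqref{eq:update}. There a weight is roughly a value multiplied by a count, so a poor action that has been used often can outweigh a good one. Theorem~\ref{thm:limit} needs neither the normalization nor the schedule, and it includes continuing tasks.

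With one state and one-step episodes, CPR is a randomly reinforced urn. Theorem~\ref{thm:limit} then reduces to the conclusion of \citet{ltw} and \citet{beggs}. For two colors, the power law in Theorem~\ref{thm:rate} appears in \citet{may}. The results of \citet{lw} and \citet{pakxu} allow several players with different payoffs, which ours do not, but they require a finite tree. \citet{wheeler} place a different learning automaton at each state of an ergodic chain and obtain near-optimality for small step sizes.

The update analyzed by \citet{strupl} and \citet{brunsun} uses exact values, and each iteration improves them. The ratio of the second-best to the best optimal action value governs its eventual geometric rate. In Theorem~\ref{thm:rate}, the same kind of ratio appears in a polynomial exponent, because the clock $\tau_t(s)$ grows only logarithmically in the number of visits.

Adding a conditional expectation to remove dependent noise, as we do with $p_t$, is a standard device in stochastic approximation \citep{bmp}. The difficulty here is that the step sizes are generated by the rewards themselves, with no prior control on how they compare across states. Proposition~\ref{prop:transfer} handles this by charging every error to the growth of the weights.

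\section{Deferred Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:moments}}

\begin{proof}
Write $\psi_u=\sum_x\psi_u(x)$, where $\psi_u(x):=\sum_{t\le u}\ind{x_t=x}c_{t,u}/h_t(x)$. It suffices to prove (a) for each $\psi_u(x)$, and (c) for each $h_t(x)$. Fix $x=(s,a)$, and drop it from $h$, $g$, and $B$.

\emph{The case $\beta<1$.} Let $K:=1/(1-\beta)$. Then $g_t\le K$, $Y_t\le K$, and $B_t\le K^2$. Part (c) follows from \eqref{eq:account}. For part (b), $B_t/h_t\le K^2/h_0$. This ratio tends to zero if $h_t\to\infty$. Otherwise $B_t\le h_\infty-h_t\to0$.

For part (a), $\psi_u(x)\le K/h_0$, so it suffices to treat the square. We have
\[
\psi_u(x)\le\frac{g_u}{h_u}+d_u,\qquad d_u:=\sum_{t\le u}\beta^{u-t}\Bigl(\frac1{h_t}-\frac1{h_u}\Bigr).
\]
Since $h_{u+1}\le(1+K/h_0)h_u$,
\[
\sum_u\frac{r_ug_u^2}{h_u^2}\le K\sum_u\frac{\Delta h_u}{h_u^2}\le K\Bigl(1+\frac K{h_0}\Bigr)\sum_u\Bigl(\frac1{h_u}-\frac1{h_{u+1}}\Bigr)\le C.
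\]
Moreover, $d_u\ge0$ and
\[
\sum_ud_u=\sum_{k\ge0}\beta^k\sum_t\Bigl(\frac1{h_t}-\frac1{h_{t+k}}\Bigr)\le\sum_{k\ge0}\frac{k\beta^k}{h_0}\le C.
\]
Hence $\sum_ud_u^2\le C$, and (a) follows.

\emph{The case $\beta=1$.} All episodes are finite almost surely. Call an episode \emph{productive} if a nonzero reward occurs at or after its first use of $x$. Let $\sigma$ be the time of the first such reward. Let $U$ be the number of uses of $x$ in the episode up to and including $\sigma$, plus the number of steps of the episode after $\sigma$. Write $U_m$ for the value of $U$ in the $m$-th productive episode, with $U_m=0$ if there is none. We claim that, for every $k$,
\begin{equation}\label{eq:Umoments}
\E[U_m^k\mid U_1,\dots,U_{m-1}]\le C_k.
\end{equation}

Condition on the history up to the first use of $x$ in a given episode. No weight changes until the next nonzero reward, so until then the agent follows a fixed policy $\pi$. Starting from a use of $x$, let $q_1$ be the probability that the episode yields a nonzero reward before $x$ is used again. Let $q_2$ be the probability that $x$ is used again in the episode before any nonzero reward. By the Markov property, the episode is productive with exactly $j$ uses of $x$ up to $\sigma$ with probability $q_2^{j-1}q_1$. Given that the episode is productive, this number of uses is therefore geometric with ratio $q_2$, however small $q_1$ is.

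Under the fixed policy $\pi$, the expected number of uses of $x$ is at least $1/(1-q_2)$ and at most the expected length of the episode. So $q_2\le1-1/C$, uniformly in $\pi$. Given the history through step $\sigma$, the remaining length of the episode also has a uniform geometric tail. Thus all moments of $U$ are uniformly bounded, given the earlier episodes and given that this episode is productive. Summing over which episode is the $m$-th productive one proves \eqref{eq:Umoments}.

Each productive episode increases $h$ by at least the smallest nonzero reward. So there is some $\delta>0$ such that $h_t\ge\delta m$ throughout the $m$-th productive episode. During that episode:
\begin{itemize}
\item $g_t\le U_m$ and $\psi_t(x)\le U_m/(\delta m)$;
\item at most $U_m$ steps have $r_tg_t\ne0$;
\item $h$ grows by at most $U_m^2$ in total, and so $B_t\le U_m^2$.
\end{itemize}
In all other episodes, $r_t\psi_t(x)=0$ and $B_t=0$. Hence both $\sum_tr_t(\psi_t(x)^2+\psi_t(x)^3)$ and $\sup_t(B_t/h_t)^2$ are at most $C\sum_mU_m^4/m^2$. This series has finite expectation by \eqref{eq:Umoments}. Its terms tend to zero almost surely, so $B_t/h_t\to0$. This proves (a) and (b).

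Finally, $h_t\le h_0+\sum_{m\le N_t(s)}U_m^2$. By \eqref{eq:Umoments} and the strong law for martingale differences with bounded variance, $\sum_{m\le n}U_m^2=O(n)$ almost surely. This proves (c).
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:explore}}

\begin{proof}
Let $s\in\cS_\infty$. By Lemma~\ref{lem:moments}(c), the $k$-th visit to $s$ adds at least $\delta/k$ to $\tau_t(s)$, for some random $\delta>0$. So $\tau_t(s)\to\infty$. Next,
\[
\sum_{u<t}\mathbb P\bigl(x_u=(s,a),\ s_{u+1}=s'\mid\cF_u\bigr)\ge h_0(s,a)\,\overline P(s'\mid s,a)\,\tau_t(s).
\]
By the conditional Borel--Cantelli lemma, every transition from $(s,a)$ of positive probability occurs infinitely often. This gives the other two claims.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
For accumulating traces, $Y_u=r_u+\beta_uY_{u+1}$. The Bellman equations for $\pi_u$ read
\[
Q_u(x_u)=\E[r_u+\beta_uV_u(s_{u+1})\mid\cF_u,a_u],\qquad V_u(s_u)=\E[Q_u(x_u)\mid\cF_u].
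\]
Let $\epsilon_u:=\hQ_u(a_u)-Q_u(x_u)$. Subtracting gives
\[
\epsilon_u=\E\bigl[\beta_u\epsilon_{u+1}+\beta_u(V_{u+1}-V_u)(s_{u+1})\ \big|\ \cF_u,a_u\bigr].
\]
We iterate this identity from $u=t$. The remainder vanishes by \eqref{eq:tail}, because $\epsilon_u$ is bounded. By \eqref{eq:step} and the Lipschitz property of $V_\pi$, we have $\|V_{u+1}-V_u\|_\infty\le Cr_u\psi_u$. Therefore
\[
|\epsilon_t|\le C\,\E\Bigl[\sum_{u\ge t}\Gamma_{t,u}r_u\psi_u\ \Big|\ \cF_t,a_t\Bigr].
\]
Dividing by $h_t(x_t)$ and exchanging the order of summation,
\[
\E\sum_t\frac{|\epsilon_t|}{h_t(x_t)}\le C\,\E\sum_ur_u\psi_u\sum_{t\le u}\frac{\Gamma_{t,u}}{h_t(x_t)}=C\,\E\sum_ur_u\psi_u^2.
\]
The right side is finite by Lemma~\ref{lem:moments}(a).
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:regret}}

\begin{proof}
By Theorem~\ref{thm:limit} and Lemma~\ref{lem:explore}, every pair is used infinitely often. The weights at states outside $\cS_+$ never change. With Theorem~\ref{thm:rate}, this shows that $\pi_t$ converges to a policy $\pi_\infty$ whose support at every state is the set of optimal actions. So the chain $\overline P_{\pi_\infty}$ has the single recurrent class $\cO$.

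The conditional Borel--Cantelli lemma gives $N_t(s,a)/N_t(s)\to\pi_\infty(a\mid s)$. Applied to transitions, it also gives
\begin{equation}\label{eq:flow}
N_t(s')=\sum_{s,a}N_t(s,a)\,\overline P(s'\mid s,a)\,(1+o(1))+O(1).
\end{equation}
Hence every limit point of $(N_t(s)/t)_{s\in\cS}$ is stationary for $\overline P_{\pi_\infty}$. The stationary distribution is unique and positive on $\cO$, so $N_t(s)/t$ has a positive limit for each $s\in\cO$.

Let $(s,a)$ be a suboptimal pair with $s\in\cO$. By Theorem~\ref{thm:rate} and \eqref{eq:counts}, $N_t(s,a)$ is asymptotic to a positive multiple of $t^{\rho(s,a)}$ if $\rho(s,a)>0$, and of $\log t$ if $\rho(s,a)=0$. So the regret incurred in $\cO$ has the claimed asymptotics. It has the same order as $L_t$, the number of suboptimal actions taken in $\cO$ before time $t$, and $L_t\to\infty$.

It remains to treat the states outside $\cO$, if there are any. Let $n_t$ be the row vector of their visit counts. Let $M$ be the restriction of $\overline P_{\pi_\infty}$ to these states, which has spectral radius less than one. Optimal actions never leave $\cO$, so \eqref{eq:flow} gives
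\[
n_t=n_tM+o(\|n_t\|_1)+O(L_t).
\]
Since $I-M$ is invertible, $\|n_t\|_1=O(L_t)$. Only a vanishing fraction of these visits use a suboptimal action. The regret incurred outside $\cO$ is therefore $o(L_t)$.
\end{proof}

\end{document}
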